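\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
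\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A Direct Proof of Asymptotic Normality for Distributed Inference in Spatial Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-stable processes can be fitted on large spatial domains by maximizing a censored pairwise likelihood in each of several dependent blocks and averaging the results with estimated matrix weights. Hector and Reich showed that this meta-estimator is consistent and asymptotically normal and that its covariance can be estimated by a sandwich formula. We give a short, self-contained proof of their theorem and of its extension to spatially varying coefficients. One concavity inequality locates each block estimator, and one exact identity transfers the central limit theorem from the scores to the meta-estimator. Neither the generalized method of moments nor empirical process theory is needed. Nonsingularity of the block sensitivities is proved rather than assumed. The only domination condition we use is shown to hold automatically when the covariates lie in a compact set. We also correct a misprint in the sandwich formula and identify the centering required by the ridge penalty.
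\end{abstract}

\section{Introduction}\label{s:intro}

Inference for spatial extremes is limited by the cost of the likelihood. Max-stable densities are tractable only for a few locations, so models are usually fitted by pairwise likelihood \citep{Padoan}, often with censoring below a threshold \citep{HuserDavison}. Even this is expensive for hundreds of locations. \citet{HR}, henceforth HR, fit the model separately in spatial blocks and combine the fits in closed form. Their main result (HR, Theorem 3, extended in Theorem 4) is a central limit theorem for the combined estimator, with a consistent covariance estimator. The difficulty is that the blocks are dependent and the weights are computed from the same data as the fits. We give a proof with three components: (i) a concavity argument that yields the existence, rate and linearization of the block estimators at once, (ii) a first-moment bound for the estimated weights, and (iii) an exact error formula that covers constant and spatially varying coefficients together.

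The estimator descends from the work of \citet{HS20,HS21}, which is the closest to ours after HR. There the closed form is treated as an approximation to a generalized method of moments (GMM) estimator \citep{Hansen}, whose limit law is obtained from the theory of \citet{NM}. HR quote the limit law of the block estimators from estimating function theory, and impose a stochastic equicontinuity condition for the integration step.

The ideas we use are classical. Linearizing the score at a local root goes back to \citet{Cramer}; see \citet{JS} for a modern account. Averages of linearized estimators are studied by \citet{WLW}, \citet{LinXi} and \citet{CJL}. The link between sensitivity and pairwise information is standard in composite likelihood \citep{Varin}, and our control of a sample maximum is the device familiar from \citet{Owen}. Derivative bounds for Brown--Resnick densities with known margins appear in \citet{DKS} and \citet{DEO}.

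Our contribution is to arrange these ideas so that little remains to be proved. The usual direct route would invoke a consistency theorem and a normality theorem for estimating equations, assume nonsingular sensitivities, and apply uniform laws of large numbers to the Jacobians and to the squared scores. Here each of these inputs is replaced by a few lines of calculus. The only limit theorems used are the ordinary law of large numbers, the central limit theorem and Slutsky's lemma.

Section \ref{s:setup} recalls the model and the estimators. Sections \ref{s:direct} and \ref{s:SVCM} state the results for constant and for spatially varying coefficients, and Section \ref{s:discussion} discusses their scope. The conditions are in Appendix \ref{a:c} and the complete proof is in Appendices \ref{a:local} and \ref{a:meta}. Appendices \ref{a:dom} and \ref{a:ex} concern the domination condition.

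\section{Problem Set-up}\label{s:setup}

\subsection{The Censored Max-Stable Model}

A finite set of locations is partitioned into blocks $\mD_1,\ldots,\mD_K$, which stay fixed as $n\to\infty$. We observe independent and identically distributed replicates $(Y_i,\bz_i)$, $i=1,\ldots,n$; nonrandom covariates are treated in Appendix \ref{a:dom}. Given the covariates,
\[
Y_i(\bs)=\mu_i(\bs)+\frac{\sigma_i(\bs)}{\xi_i(\bs)}\left\{X_i(\bs)^{\xi_i(\bs)}-1\right\},
\]
where $\mu_i=\bz_{i1}^\top\bbeta_1$, $\log\sigma_i=\bz_{i2}^\top\bbeta_2$, $\xi_i=\bz_{i3}^\top\bbeta_3$, and $X_i$ is a Brown--Resnick process with unit Fr\'echet margins. At two distinct locations $\bs_1,\bs_2$, the distribution function of $X_i$ is $\exp\{-V(x_1,x_2)\}$, with
\[
V=\frac{\Phi(q_1)}{x_1}+\frac{\Phi(q_2)}{x_2},\qquad q_1=\frac a2+\frac1a\log\frac{x_2}{x_1},\qquad q_2=a-q_1 .
\]
Here $\Phi$ is the standard normal distribution function and $a^2=2(\|\bs_1-\bs_2\|/\phi)^\alpha$. Write $\alpha=2e^\omega/(1+e^\omega)$ and $\phi=e^\zeta$. The parameter $\btheta\in\Theta$ collects $\omega,\zeta,\bbeta_1,\bbeta_2,\bbeta_3$, and its true value is $\btheta_0$.

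Each $Y_i(\bs)$ is replaced by $\max\{Y_i(\bs),u(\bs)\}$ for a fixed threshold $u(\bs)$. For a pair of locations $\pi$, let $f_{i\pi}(\btheta)$ be the conditional density of the censored pair, evaluated at replicate $i$. It is written out in \eqref{e:logf}. As in HR, the formulas presuppose $\xi_i\neq0$ and $1+\xi_i(u-\mu_i)/\sigma_i>0$, and the model needs to be correct only for the censored pairs.

\subsection{Estimators and Existing Approaches}

Let $\mP_k$ be the set of pairs in $\mD_k$. The score and sample sensitivity of block $k$ are
\[
\bpsi_{ik}(\btheta)=\nabla\sum_{\pi\in\mP_k}\log f_{i\pi}(\btheta),\qquad
\bPsi_k(\btheta)=\frac1n\sum_{i=1}^n\bpsi_{ik}(\btheta),\qquad
\bI_k(\btheta)=\nabla\bPsi_k(\btheta).
\]
The subscript $all$ denotes stacking over $k$, and the subscript $k,k'$ denotes a block of a matrix. Put
\[
\bC(\btheta)=\frac1n\sum_{i=1}^n\bpsi_{i,all}(\btheta)\bpsi_{i,all}^\top(\btheta),\qquad \bW_k(\btheta)=\{\bC^{-1}(\btheta)\}_{k,k}.
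\]
The population counterparts are $\bi_k=E\nabla\bpsi_{ik}(\btheta_0)$, $\bc=\mathrm{Var}\{\bpsi_{i,all}(\btheta_0)\}$ and $\bw_k=(\bc^{-1})_{k,k}$. All expectations are taken under $\btheta_0$.

The block estimator $\hth_k$ solves $\bPsi_k=\bzero$. With all matrices evaluated at the average $\hth_c=K^{-1}\sum_k\hth_k$, the meta-estimator is
\begin{equation}\label{e:meta}
\hth_m=\bH^{-1}\sum_{k=1}^K\bI_k^\top\bW_k\bI_k\hth_k,\qquad \bH=\sum_{k=1}^K\bI_k^\top\bW_k\bI_k .
\end{equation}
For their version of this estimator, \citet{HS21} prove that the weight matrix is consistent, that the GMM estimator is consistent, and that it is asymptotically normal, and they then pass to the closed form. HR place their own proof in a supplement that was not available to us. Our comparison with HR therefore rests on the conditions and citations in their article.

\section{A Direct Approach}\label{s:direct}

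\subsection{Local Estimators}

We begin with a single block. Throughout, ``with high probability'' means with probability tending to one.

\begin{theorem}\label{t:local}
Under \ref{c:1} in Appendix \ref{a:c}, $\bi_k$ is negative definite. There is a closed ball $B_k$ centered at $\btheta_0$ in which, with high probability, $\bPsi_k$ has exactly one zero $\hth_k$. This zero maximizes the block likelihood on $B_k$ and satisfies
\begin{equation}\label{e:lin}
\hth_k-\btheta_0=-\bar{\bI}_k^{-1}\bPsi_k(\btheta_0)
\end{equation}
for a random matrix $\bar{\bI}_k\pto\bi_k$. In particular, $\sqrt n(\hth_k-\btheta_0)\dto\mN(\bzero,\bi_k^{-1}\bc_{k,k}\bi_k^{-1})$. If \ref{c:2} also holds, then for each compact $T\subset\Theta$, with high probability $\bPsi_k$ has no other zero in $T$.
\end{theorem}

The proof is in Appendix \ref{a:local}. From now on $\hth_k$ denotes this zero. Any consistent sequence of roots equals it with high probability. Under \ref{c:2}, so does any sequence of roots confined to a compact subset of $\Theta$. We make no other use of \ref{c:2}.

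\subsection{Integration: the Meta-Estimator}

The matrix weights in \eqref{e:meta} sum to the identity in every sample. The error of $\hth_m$ is therefore exactly the weighted average of the errors \eqref{e:lin}. It is enough for the weights to converge in probability, at any rate and with any dependence on the scores. Define
\[
\bh=\sum_{k=1}^K\bi_k^\top\bw_k\bi_k,\qquad
\bg=\sum_{k,k'=1}^K\bi_k^\top\bw_k\bc_{k,k'}\bw_{k'}\bi_{k'},\qquad
\bG=\sum_{k,k'=1}^K\bI_k^\top\bW_k\bC_{k,k'}\bW_{k'}\bI_{k'},
\]
with $\bG$ evaluated at $\hth_c$.

\begin{theorem}[HR, Theorem 3]\label{t:meta}
Under \ref{c:1}, $\hth_m$ is consistent and
\[
\sqrt n(\hth_m-\btheta_0)\dto\mN(\bzero,\bh^{-1}\bg\bh^{-1}),\qquad
\bH^{-1}\bG\bH^{-1}\pto\bh^{-1}\bg\bh^{-1}.
\]
\end{theorem}

Thus $n^{-1}\bH^{-1}\bG\bH^{-1}$ estimates the covariance of $\hth_m$. Equation (7) of HR has $\bW_k^{-1}$ in place of $\bW_k$ in $\bG$. This is a misprint: for $K=1$ it gives the sandwich $\bI_1^{-1}\bC^5\bI_1^{-1}$, and their Theorem 4 uses the form above. Theorem \ref{t:meta} is a special case of Theorem \ref{t:VCM} below.

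\section{Extension to Spatially-Varying Coefficients}\label{s:SVCM}

In the varying coefficient model, $\mu_i$ and $\log\sigma_i$ are expanded in finitely many basis functions within each block. The basis coefficients belong to one block only, while $\omega,\zeta,\bbeta_3$ are shared. Each block thus follows the model of Section \ref{s:setup}, with enlarged covariates and a local parameter $\bS_k\btheta$, where the matrix $\bS_k$ selects coordinates. We regard $\bpsi_{ik}$, $\bPsi_k$ and $\bI_k$ as functions of this local parameter, and $\bpsi_{i,all}(\btheta)$ stacks the $\bpsi_{ik}(\bS_k\btheta)$. Theorem \ref{t:local} applies with $\bS_k\btheta_0$ in place of $\btheta_0$.

Let $\bS$ stack the $\bS_k$. It has full column rank because every coordinate occurs in some block. The preliminary estimator $\hth_c=(\bS^\top\bS)^{-1}\bS^\top\hth_{all}$ averages the shared coordinates and keeps the others. Let $\bI,\bW,\bi,\bw$ be block diagonal with blocks $\bI_k(\bS_k\hth_c)$, $\bW_k(\hth_c)$, $\bi_k$, $\bw_k$. Let $\bLambda$ be diagonal, with $\lambda_1\geq0$ at the location coefficients, $\lambda_2\geq0$ at the scale coefficients and zero elsewhere. In this notation the estimator of HR is
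\begin{equation}\label{e:VCM}
\hth_{Vm}=\bH^{-1}\bS^\top\bI^\top\bW\bI\,\hth_{all},\qquad \bH=\bS^\top\bI^\top\bW\bI\bS+\bLambda,
\end{equation}
and the remaining matrices are
\[
\bG=\bS^\top\bI^\top\bW\bC(\hth_c)\bW\bI\bS,\qquad
\bh=\bS^\top\bi^\top\bw\bi\bS,\qquad
\bg=\bS^\top\bi^\top\bw\bc\bw\bi\bS .
\]
When every $\bS_k$ is the identity and $\bLambda=\bzero$, these are the quantities of Theorem \ref{t:meta}.

\begin{theorem}[HR, Theorem 4]\label{t:VCM}
Suppose that \ref{c:1} holds and $\lambda_1,\lambda_2\pto0$. Then $\hth_{Vm}$ is consistent and
\[
\sqrt n\left(\hth_{Vm}-\btheta_0+\bH^{-1}\bLambda\btheta_0\right)\dto\mN(\bzero,\bh^{-1}\bg\bh^{-1}),\qquad
\bH^{-1}\bG\bH^{-1}\pto\bh^{-1}\bg\bh^{-1}.
\]
If $\sqrt n\,\bLambda\btheta_0\pto\bzero$, the term $\bH^{-1}\bLambda\btheta_0$ may be omitted.
\end{theorem}

The proof is in Appendix \ref{a:meta}. HR do not display a centering in their statement. The shift is the usual ridge bias \citep[compare][]{KnightFu}, and it cannot be omitted in general. If $\lambda_1=n^{-1/4}$ and some true location coefficient is nonzero, then $\sqrt n\|\bH^{-1}\bLambda\btheta_0\|$ diverges. For covariates in a compact set, the shift may be replaced by $(\bh+\bLambda)^{-1}\bLambda\btheta_0$, which is nonrandom when the tuning parameters are; see Appendix \ref{a:dom}.

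\section{Discussion}\label{s:discussion}

The limit theory of the meta-estimator follows from the local concavity of each block likelihood and the fact that its weights sum to the identity. The limit law of the iterative GMM estimator (HR, Theorem 2) plays no role, and we do not reprove it.

Two points in the hypotheses of HR call for a convention. First, the score equation may have several roots. We use the consistent one, whose existence and uniqueness are part of Theorem \ref{t:local}. Second, HR require the derivative of the sensitivity to be uniformly bounded near $\btheta_0$. We understand this in the sense of \citet{Cramer}, with the supremum inside the expectation. For covariates in a compact set, as in every simulation and application in HR, this adds nothing, since Proposition \ref{p:dom} derives the bound from the model. For other covariates it is an assumption, and we do not prove the theorem without it. Appendix \ref{a:ex} shows that, with the supremum outside the expectation, the conditions of HR do not imply the conclusion for general estimating functions.

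Like the theorems of HR, ours keep the partition fixed and exclude negative shapes through the support condition. Correct specification of the pairwise densities is used in the proof only to show that $\bi_k$ is negative definite. If the basis expansion is merely an approximation, the results hold at any pseudo-true value at which \ref{c:1} holds and the $\bi_k$ are negative definite.

\appendix
\section{Appendices}

\subsection{Conditions for asymptotic results}\label{a:c}

We use the notation of Section \ref{s:SVCM}. Write $\btheta_{0k}=\bS_k\btheta_0$, and let $\bvt$ denote a generic local parameter. Norms of vectors, matrices and arrays are Euclidean. The labels follow HR.

\begin{enumerate}[label=(C\arabic*)]
\item\label{c:1} For every $k$:
\begin{enumerate}[label=(\roman*)]
\item For each covariate value, the support of the censored data is free of $\btheta$.
\item The score $\bpsi_{ik}$ is twice continuously differentiable.
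\item The point $\btheta_0$ is interior to $\Theta$, and $\btheta_{0k}$ is the only zero of $E\bpsi_{ik}$.
\item The matrix $\bc$ is finite and positive definite.
\item The sensitivity $\bi_k$ exists, and $E\sup_{\bvt\in B_k}\|\nabla^2\bpsi_{ik}(\bvt)\|<\infty$ for some closed ball $B_k$ centered at $\btheta_{0k}$.
\end{enumerate}
\item\label{c:2} For every $k$ and every sequence $\delta_n\to\infty$,
\[
\sup_{\|\bvt-\btheta_{0k}\|\leq\delta_n}
\frac{\|\bPsi_k(\bvt)-\bPsi_k(\btheta_{0k})-E\bPsi_k(\bvt)\|}{n^{-1/2}+\|\bvt-\btheta_{0k}\|}=O_p(n^{-1/2}).
\]
\end{enumerate}
HR assume the blockwise uniqueness in (iii) in their Section 3.2. We need uniqueness, like \ref{c:2}, only for the last sentence of Theorem \ref{t:local}.

\subsection{Proof of Theorem \ref{t:local}}\label{a:local}

Let $M_i=\sum_k\sup_{B_k}(\|\nabla\bpsi_{ik}\|+\|\nabla^2\bpsi_{ik}\|)$ and $\bar M=n^{-1}\sum_iM_i$. By (v) and the mean value inequality, $m=EM_1$ is finite. The central limit theorem and the law of large numbers give
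\begin{equation}\label{e:facts}
\begin{gathered}
\sqrt n\,\bPsi_{all}(\btheta_0)\dto\mN(\bzero,\bc),\qquad \bC(\btheta_0)\pto\bc,\qquad \bI_k(\btheta_{0k})\pto\bi_k,\\
\bar M\leq m+o_p(1),\qquad \max_{i\leq n}M_i=o_p(n).
\end{gathered}
\end{equation}
The last relation holds because $nP(M_1>\epsilon n)\to0$ for every $\epsilon>0$. The mean value inequality also gives
\begin{equation}\label{e:lip}
\|\bI_k(\bvt)-\bi_k\|\leq\|\bI_k(\btheta_{0k})-\bi_k\|+\bar M\|\bvt-\btheta_{0k}\|,\qquad \bvt\in B_k .
\end{equation}

\paragraph{Curvature.} Fix a vector $\bv\neq\bzero$, and for small $t$ put $r_\pi=\log f_{1\pi}(\btheta_{0k}+t\bv)-\log f_{1\pi}(\btheta_{0k})$. Since $e^{r_\pi}$ is a likelihood ratio, $Ee^{r_\pi}\leq1$. Taylor's formula, with $E\bpsi_{1k}(\btheta_{0k})=\bzero$ and $m<\infty$, then gives
\begin{equation}\label{e:fatou}
E\sum_{\pi\in\mP_k}(e^{r_\pi}-1-r_\pi)\leq-E\sum_{\pi\in\mP_k}r_\pi=-\frac{t^2}{2}\bv^\top\bi_k\bv+O(|t|^3).
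\end{equation}
The summands on the left are nonnegative. Divide by $t^2/2$ and let $t\to0$. Fatou's lemma, the Cauchy--Schwarz inequality and (iv) yield
\[
-\bv^\top\bi_k\bv\ \geq\ E\sum_{\pi\in\mP_k}\{\bv^\top\nabla\log f_{1\pi}(\btheta_{0k})\}^2\ \geq\ \frac{\bv^\top\bc_{k,k}\bv}{|\mP_k|}\ >\ 0 .
\]
So the symmetric matrix $\bi_k$ is negative definite.

\paragraph{The root.} Let $2\kappa$ be the smallest eigenvalue of $-\bi_k$. Keeping $M_i$ as defined, shrink $B_k$ until its radius $\rho$ satisfies $\rho m<\kappa$. By \eqref{e:facts} and \eqref{e:lip}, with high probability
\[
\bv^\top\bI_k(\bvt)\bv\leq-\kappa\|\bv\|^2\qquad\text{for all }\bv\text{ and all }\bvt\in B_k .
\]
On this event the block log likelihood is strictly concave on $B_k$. It has a unique maximizer $\hth_k$ there, and no other point of $B_k$ is stationary. Put $\bdelta=\hth_k-\btheta_{0k}$ and $\bar{\bI}_k=\int_0^1\bI_k(\btheta_{0k}+t\bdelta)\,dt$, so that
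\begin{equation}\label{e:ftc}
\bPsi_k(\hth_k)=\bPsi_k(\btheta_{0k})+\bar{\bI}_k\bdelta .
\end{equation}
Moving from $\hth_k$ toward $\btheta_{0k}$ cannot increase the likelihood. Hence
\[
0\leq\bdelta^\top\bPsi_k(\hth_k)\leq\|\bdelta\|\,\|\bPsi_k(\btheta_{0k})\|-\kappa\|\bdelta\|^2,
\]
and $\|\bdelta\|\leq\|\bPsi_k(\btheta_{0k})\|/\kappa=O_p(n^{-1/2})$. With high probability $\hth_k$ is therefore interior to $B_k$, so the left side of \eqref{e:ftc} vanishes. This is \eqref{e:lin}. By \eqref{e:lip}, $\bar{\bI}_k\pto\bi_k$, and the limit law follows from \eqref{e:facts}.

\paragraph{Other roots.} Under \ref{c:2}, $\bPsi_k$ converges in probability to $E\bpsi_{1k}$ uniformly on the compact set $T$. This limit is uniformly approximated by continuous functions, so it is continuous on $T$. By (iii), it is bounded away from zero on the part of $T$ outside the interior of $B_k$. With high probability $\bPsi_k$ has no zero there. \qed

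\subsection{Proof of Theorems \ref{t:meta} and \ref{t:VCM}}\label{a:meta}

\paragraph{The weights.} By Theorem \ref{t:local}, $\hth_c-\btheta_0=O_p(n^{-1/2})$, so \eqref{e:lip} gives $\bI\pto\bi$. With high probability $\bS_k\hth_c\in B_k$ for all $k$, and then
\[
\Delta^2:=\frac1n\sum_{i=1}^n\|\bpsi_{i,all}(\hth_c)-\bpsi_{i,all}(\btheta_0)\|^2
\leq n\|\hth_c-\btheta_0\|^2\cdot\frac{\max_iM_i}{n}\cdot\bar M=o_p(1).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:C}
\|\bC(\hth_c)-\bC(\btheta_0)\|\leq2\Delta\{\operatorname{tr}\bC(\btheta_0)\}^{1/2}+\Delta^2=o_p(1).
\end{equation}
Thus $\bC(\hth_c)\pto\bc$, and by continuity $\bW\pto\bw$, $\bH\pto\bh$ and $\bG\pto\bg$. The matrix $\bh$ is positive definite, because $\bw$ is positive definite, $\bi$ is invertible and $\bS$ has full column rank. All the inverses therefore exist with high probability, and $\bH^{-1}\bG\bH^{-1}\pto\bh^{-1}\bg\bh^{-1}$.

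\paragraph{The identity.} By the definition of $\bH$ in \eqref{e:VCM}, $\btheta_0-\bH^{-1}\bLambda\btheta_0=\bH^{-1}\bS^\top\bI^\top\bW\bI\,\bS\btheta_0$. Subtract this from $\hth_{Vm}$ and insert \eqref{e:lin}, writing $\bar{\bI}=\operatorname{diag}(\bar{\bI}_1,\ldots,\bar{\bI}_K)$. With high probability,
\[
\sqrt n\left(\hth_{Vm}-\btheta_0+\bH^{-1}\bLambda\btheta_0\right)
=-\left(\bH^{-1}\bS^\top\bI^\top\bW\bI\bar{\bI}^{-1}\right)\sqrt n\,\bPsi_{all}(\btheta_0).
\]
The matrix in parentheses converges in probability to $\bh^{-1}\bS^\top\bi^\top\bw$. By \eqref{e:facts} and Slutsky's lemma, the right side converges to a centered normal law with covariance
\[
\bh^{-1}\bS^\top\bi^\top\bw\bc\bw\bi\bS\bh^{-1}=\bh^{-1}\bg\bh^{-1}.
\]
Since $\bH^{-1}=O_p(1)$, the shift is $O_p(\|\bLambda\btheta_0\|)$. This gives consistency and the last sentence of Theorem \ref{t:VCM}. Taking every $\bS_k$ to be the identity and $\bLambda=\bzero$ gives Theorem \ref{t:meta}. \qed

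\subsection{Domination for covariates in a compact set}\label{a:dom}

\begin{proposition}\label{p:dom}
Let the covariates lie in a compact set $\mZ$ on which the model of Section \ref{s:setup} is defined at $\btheta_0$, an interior point of $\Theta$, and assume \ref{c:1}(i). For small enough $B_k$, the supremum over $B_k$ of the absolute value of any partial derivative of $\log f_{i\pi}$ has conditional moments of all orders, bounded uniformly over $\mZ$. In particular, \ref{c:1}(v) holds.
\end{proposition}

\begin{proof}
Fix a pair, drop the index $i$, and let the subscript $j=1,2$ denote evaluation at $\bs_j$. Put
\[
y_j=\max(Y_j-u_j,0),\qquad b_j=1+\xi_j(u_j-\mu_j)/\sigma_j,\qquad x_j=(b_j+\xi_jy_j/\sigma_j)^{1/\xi_j}.
\]
Since $\Phi'(q_1)/x_1=\Phi'(q_2)/x_2$, we have $-\partial V/\partial x_j=\Phi(q_j)/x_j^2$ and $-\partial^2V/\partial x_1\partial x_2=\Phi'(q_1)/(ax_1^2x_2)$. Let $A_j$ and $A_{12}$ be the logarithms of these quantities. Then
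\begin{equation}\label{e:logf}
\log f=-V+\sum_{j:\,y_j>0}\{(1-\xi_j)\log x_j-\log\sigma_j\}+
\begin{cases}
0,&y_1=y_2=0,\\
A_j,&\text{only }y_j>0,\\
\log(e^{A_1+A_2}+e^{A_{12}}),&y_1,y_2>0.
\end{cases}
\end{equation}
If $\xi_j<0$, the upper endpoint $\mu_j-\sigma_j/\xi_j$ exceeds $u_j$ and moves when $\bbeta_3$ is rescaled, contrary to (i). So $\xi_j>0$ at $\btheta_0$. By compactness, $\xi_j,\sigma_j,b_j$ and $a$ are bounded away from $0$ and $\infty$ on $B_k\times\mZ$ for small $B_k$, and each of their derivatives is bounded.

Let $L=1+\log(1+y_1)+\log(1+y_2)$. Call a function \emph{tame} if it and each of its derivatives in the parameter is bounded by a polynomial in $L$, uniformly on $B_k\times\mZ$. Sums and products of tame functions are tame. So is their composition with a smooth function whose derivatives of all orders grow at most polynomially on the relevant range.

The quantity $b_j+\xi_jy_j/\sigma_j$ is at least a positive constant times $1+y_j$, while it and each of its derivatives is $O(1+y_j)$. Hence $\log x_j$ is tame and bounded below, and $q_1,q_2$ are tame. Formula \eqref{e:logf} is built from these by sums, products and four further functions: $\Phi$, $\log\Phi$, $(r,s)\mapsto\log(e^r+e^s)$, and $r\mapsto e^{-r}$ on a half-line bounded below. Each has polynomially bounded derivatives. For $\log\Phi$, this is because its derivative $R=\Phi'/\Phi$ satisfies the Mills ratio bound $R(q)=O(1+|q|)$ and the equation $R'=-R(q+R)$. Thus $\log f$ is tame.

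Finally, under $\btheta_0$, $L$ is at most a constant times $1+|\log X(\bs_1)|+|\log X(\bs_2)|$. Each $\log X(\bs_j)$ is standard Gumbel and so has moments of all orders.
\end{proof}

\paragraph{Nonrandom shift.} In this setting $M_i$ and $\bpsi_{i,all}(\btheta_0)$ have all moments, so $\Delta^2\leq\|\hth_c-\btheta_0\|^2n^{-1}\sum_iM_i^2=O_p(n^{-1})$. Chebyshev's inequality, \eqref{e:lip} and \eqref{e:C} then give $\bH=\bh+\bLambda+O_p(n^{-1/2})$. Hence $\sqrt n\{\bH^{-1}-(\bh+\bLambda)^{-1}\}\bLambda\btheta_0\pto\bzero$, as claimed in Section \ref{s:SVCM}.

\paragraph{Nonrandom covariates.} Suppose the replicates are independent, the $\bz_i\in\mZ$ are fixed, and $E\bI_k(\btheta_{0k})$ and $\mathrm{Var}\{\sqrt n\,\bPsi_{all}(\btheta_0)\}$ converge to $\bi_k$ and to a positive definite $\bc$. Each score is centered, since $E\sum_\pi r_\pi\leq0$ for both signs of $t$ in \eqref{e:fatou}. The uniform moment bounds give \eqref{e:facts}, with $m=\sup_iEM_i$, by Lyapunov's theorem and Chebyshev's inequality. The curvature inequality holds for each replicate, and hence for the limit of the averages. The construction of the root and the proofs of Theorems \ref{t:meta} and \ref{t:VCM} are unchanged.

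\subsection{The supremum must be inside the expectation}\label{a:ex}

This example is not used in the proofs, and it lies outside the max-stable model. It shows that \ref{c:1}(v) cannot be replaced, for general estimating functions, by a bound on the derivative of $E\nabla\bpsi_{ik}$, even when \ref{c:2} holds.

Take $K=2$, a scalar parameter and $\theta_0=0$. Each replicate consists of independent variables $U_1,U_2\sim\mN(\theta,1)$, $\varepsilon\sim\mN(0,1)$ and $N$, with $P(N=j)=2^{-j}$ for $j\geq1$. Define the twice continuously differentiable functions
\[
\gamma_j(\theta)=4^{-j}\sin^3(2^{10j}\pi\theta)\,\mathbf 1\{2^{-j}\leq|\theta|\leq2^{1-j}\},
\]
and set $\psi_1=U_1-\theta$ and $\psi_2=U_2-\theta+\varepsilon\gamma_N(\theta)$. Conditions (i)--(iv) hold, $\bc$ is the identity, and both sensitivities equal $-1$ for all $\theta$. With $T_j=\sum_i\varepsilon_i\mathbf 1\{N_i=j\}$ we have $E|T_j|\leq\sqrt n$. Hence, uniformly in $\theta$,
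\[
|\Psi_2(\theta)-\Psi_2(0)+\theta|\leq|\theta|\,n^{-1}\sum_j2^{-j}|T_j|=|\theta|\,O_p(n^{-1/2}).
\]
So \ref{c:2} holds. Also $\widehat\theta_1=\bar U_1$, and the smallest root of $\Psi_2$ is $\widehat\theta_2=\bar U_2+O_p(n^{-1})$.

Define $J$ by $2^{-J}\leq|\widehat\theta_c|<2^{1-J}$. Since $\sqrt n\,\widehat\theta_c\dto\mN(0,1/2)$, we have $J-\log_2\sqrt n=O_p(1)$. Moreover,
\[
I_2(\widehat\theta_c)=-1+3\pi n^{-1}2^{8J}T_J\sin^2(\tau_J)\cos(\tau_J),\qquad \tau_j=2^{10j}\pi\widehat\theta_c .
\]
Consider the indices $j$ within a bounded distance of $\log_2\sqrt n$. Given the $N_i$, each $T_j$ is normal with variance of order $\sqrt n$. Given the second block, each $\tau_j$ is normal with diverging variance, so it is asymptotically uniform modulo $2\pi$. A union bound over these $j$ shows that $1/\{T_J\sin^2(\tau_J)\cos(\tau_J)\}=O_p(1)$. As $2^{8J}$ is of order $n^4$, $|I_2(\widehat\theta_c)|\pto\infty$. On the other hand, $I_1=-1$, and $\bC(\widehat\theta_c)$ converges to the identity because $|\gamma_j(\theta)|\leq\theta^2$. The weight of the second block therefore tends to one, and $\sqrt n\,\widehat\theta_m\dto\mN(0,1)$, whereas $\bh^{-1}\bg\bh^{-1}=1/2$.

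\end{document}
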